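\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Tr{\mathrm{Tr}}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\CF{\mathcal{F}}
\def\CR{\mathcal{R}}
\def\CS{\mathcal{S}}
\def\HS{\mathrm{HS}}

\title{Frame Potentials, Permutations, and Free Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time evolution by a random Hamiltonian first approaches Haar-randomness and then moves away from it. For the $L\times L$ Gaussian Unitary Ensemble (GUE) at infinite temperature, Cotler, Hunter-Jones, Liu and Yoshida found that the $k$-th frame potential falls to its Haar value $k!$ at the dip time and later rises to $\sum_{\ell\le k}k!^2/\ell!$. Their derivation uses Weingarten sums, an approximate integration of sine kernels, and extrapolation in $k$. We give a short proof which needs none of these. For fixed $k$ and large $L$, Parseval's identity reduces the frame potential to a count of partial matchings, and the required spectral form factors are estimated with free fermions. A further step shows that at $t=\sqrt L$ the frame potential is $k!\,(1+\Theta(k/L))$ for all $k$ up to a small constant multiple of $L$.
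\end{abstract}

\tableofcontents

\section{Introduction}

Chaotic dynamics is often modeled by a Haar random unitary, and the frame potential tests this model \cite{GAE,RY}. For independent samples $U,U'$ from an ensemble of $L\times L$ unitaries, it is defined by
\begin{equation}
\CF^{(k)}=\E\,|\Tr(U^\dagger U')|^{2k}\,.
\end{equation}
If $k\le L$ then $\CF^{(k)}\ge k!$, with equality exactly for unitary $k$-designs.

Cotler, Hunter-Jones, Liu and Yoshida \cite{CHLY} studied the ensemble $U=e^{-iHt}$, where $H$ has the GUE density proportional to $e^{-\frac L2\Tr H^2}$. Their central result describes $\CF^{(k)}$ at early times, at the dip, and at late times. It involves the spectral form factors and one combination of them,
\begin{equation}
Z(t)=\Tr\, e^{-iHt}\,,\qquad \CR_{2j}=\E|Z(t)|^{2j}\,,\qquad
\CS_k=\sum_{\ell=0}^k\binom k\ell^2\ell!\;\frac{\CR_{2(k-\ell)}^2}{L^{2(k-\ell)}}\,.
\end{equation}
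The result appears in Secs.~4.2, 4.3 and 4.5 of \cite{CHLY} as a list of approximate equalities. We prove it in the following form, with the errors made explicit.

\begin{theorem}\label{thm}
Let $U=e^{-iHt}$ with $H$ drawn from the GUE. For fixed $k$ and $L\to\infty$, the following hold uniformly in the stated ranges of $t$.
\begin{itemize}
\item[(a)] {\bf General form.} For $t\ge1$, $\ \CF^{(k)}=\big(1+O_k(L^{-1}+t^{-3})\big)\,\CS_k$.
\item[(b)] {\bf Early.} Whenever $\CR_2\ge L$, $\ \CF^{(k)}=\big(1+O_k(L^{-1}+L^2/\CR_2^2)\big)\,\CR_{2k}^2/L^{2k}$.
\item[(c)] {\bf Late.} For $t\ge 2L$, $\ \CF^{(k)}=\sum_{\ell=0}^k k!^2/\ell!+o(1)$.
\end{itemize}
Moreover, there are absolute constants $c,C>0$ for which the following holds.
\begin{itemize}
\item[(d)] {\bf Dip.} Let $1\le t\le L/3$ and $\rho=t+L^2/t^3$. Then $t/3\le\CR_2\le16\rho$, and for every $k\le cL^2/\rho^2$,
\begin{equation}
0\le\frac{\CF^{(k)}}{k!}-1-k\,\frac{(\CR_2-1)^2}{L^2-1}\le C\Big(\frac{k\rho^2}{L^2}\Big)^2\,.
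\end{equation}
In particular, at $t=\sqrt L$ we have $\CF^{(k)}=k!\,(1+\Theta(k/L))$ for $1\le k\le cL/4$.
\end{itemize}
\end{theorem}

The error in (b) is $O_k(1/L)$ at each fixed $t>0$ with $J_1(2t)\ne0$, since $\E Z/L\to J_1(2t)/t$. Some lower bound on $\CR_2$ is needed there, because $\CF^{(1)}\ge1$. Part (d) contains the claim of \cite{CHLY} that at the dip the ensemble is an approximate design, in the sense of frame potentials, for all $k\ll L$.

The calculation in \cite{CHLY} evaluates a Weingarten sum with $(2k)!^2$ terms for $k\le3$. It keeps the leading Weingarten function for $k=4$, recognizes the coefficients as numbers of partial bijections, and extrapolates. The form factors are obtained from sine kernels with a cutoff. Later treatments also work with Weingarten sums \cite{CH,LOH,Gol}. The closest to ours is that of Leone, Oliviero and Hamma \cite{LOH}, in which $U$ and $U'$ share one spectrum. They write the frame potential as a squared norm, bound it below by $|Z|^{4k}/L^{2k}$, and find for $k=1$ that it stays near the Haar value between times $L^{1/3}$ and $L$. In a different metric, Chen et al.\ \cite{CDXBH} use the polynomial method to show that invariant ensembles with small traces are approximate designs. We know of no earlier complete proof of Theorem~\ref{thm} for general $k$.

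Our simplification is to avoid inverting the Gram matrix of the permutation operators. Harrow \cite{Harrow} has emphasized that these operators are nearly orthogonal in operator norm. Hence the frame potential is, up to a factor $1+O_k(1/L)$, a sum of \emph{nonnegative} terms, one for each permutation. This justifies the leading-order truncation of \cite{CHLY} for every fixed $k$ and all times. No cancellations remain to be tracked, so before the plateau we need only upper bounds on the form factors. From the literature we assume Schur--Weyl duality and three classical facts about the GUE: its eigenvalue density, its one-point function, and the semicircle law.

Section~\ref{sec:ff} estimates the form factors. Section~\ref{sec:fp} treats all three regimes at fixed $k$. Section~\ref{sec:large} gives the finer statement (d), in which $k$ may grow with $L$. The appendices contain the lower bound on $\CR_2$ and exact expressions at finite $L$.

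\section{Form factors and free fermions}\label{sec:ff}

\subsection{The GUE as a Fermi sea}

On $L^2(\mathbb R)$ let $a=\frac{\sqrt L}2x+\frac1{\sqrt L}\partial_x$. The oscillator $h=a^\dagger a$ has real orthonormal eigenfunctions $\phi_n$ with $h\phi_n=n\phi_n$. The joint density of the GUE eigenvalues is $\Psi^2$, where $\Psi(\lambda_1,\dots,\lambda_L)$ is the Slater determinant of $\phi_0,\dots,\phi_{L-1}$ \cite{Mehta}. Let $P$ project onto these $L$ states. Expanding the determinant gives, for bounded $f$,
\begin{equation}\label{eq:det}
\E\sum_i f(\lambda_i)=\Tr\,Pf\,,\qquad \E\prod_i f(\lambda_i)=\det(PfP)\,,
\end{equation}
where the last determinant is taken on the range of $P$. We write $u=e^{-itx}$ and $u_{mn}=\langle\phi_m,u\phi_n\rangle=u_{nm}$. For a random variable $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{The slope}

\begin{lemma}\label{lem:slope}
The mean $\mu(t)=\E Z(t)$ satisfies $|\mu(t)|\le L/t$ for $t>0$, and $|\mu(t)|\le4Lt^{-3/2}$ for $1\le t\le L$.
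\end{lemma}

\begin{proof}
We have $[a,u]=-itu/\sqrt L$, and the sum $\Tr\,P[a,u]$ telescopes to $\sqrt L\,u_{L,L-1}$. Since $|u_{L,L-1}|\le1$, this gives the first bound.

The one-point function is $\mu(t)=Le^{-t^2/2L}\,{}_1F_1(1-L;2;t^2/L)$ \cite{HT}. In terms of $y=t^{3/2}\mu/L$, Kummer's equation reads
\[
y''+\omega y=0\,,\qquad \omega=4-\frac{t^2}{L^2}-\frac3{4t^2}\,.
\]
On $[1,L]$ we have $9/4\le\omega\le4$ and $\int|\omega'|\le7/4$. The energy $y'^2+\omega y^2$ has derivative $\omega'y^2$, so it grows by a factor of at most $e^{7/9}$. It is at most $11$ at $t=1$, because $|\mu|\le L$ and $|\mu'|\le(L\,\E\Tr H^2)^{1/2}=L$. Thus $y^2\le\frac49\cdot11e^{7/9}<16$.
\end{proof}

\subsection{The ramp}

The fluctuations of $Z$ are small because of the exclusion principle: lifting $r$ fermions out of the sea costs energy at least $r^2$. We combine this with standard bounds on pair operators, of the kind used in \cite{BPS}.

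\begin{lemma}\label{lem:ramp}
Let $t>0$ and $\delta=Z(t)-\mu(t)$. Then $\E|\delta|^2\le t$, and $\|\delta\|_{2q}\le\sqrt{8qt}$ for every integer $q\ge1$.
\end{lemma}

\begin{proof}
We work with antisymmetric functions of $L$ variables. Let $\psi_n$ annihilate a fermion in $\phi_n$. Let $\nu=\sum_{n\ge L}\psi_n^\dagger\psi_n$ count the particles above the sea, or equally the holes in it. The excitation energy $K=\sum_ih_i-\binom L2$ and $\nu$ are both diagonal in the occupation basis, where $K\ge1+3+\dots+(2\nu-1)=\nu^2$. Let $g$ be a smooth symmetric function, bounded along with its derivatives. Since $K\Psi=0$, integration by parts gives
\begin{equation}\label{eq:pauli}
\|\nu\,g\Psi\|^2\le\langle g\Psi,K\,g\Psi\rangle=\frac1L\,\E|\nabla g|^2\,.
\end{equation}
For $g=e^{-it\sum_i\lambda_i}$ the right side is $t^2$, and $g\Psi$ is the Slater determinant of $u\phi_0,\dots,u\phi_{L-1}$. Hence
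\begin{equation}\label{eq:v}
v\equiv\sum_{m<L\le n}|u_{mn}|^2=\langle g\Psi,\nu\,g\Psi\rangle\le t\,.
\end{equation}

Multiplication by $\delta$ is the operator
\[
\delta=\sum_{m,n\ge L}u_{mn}\psi_m^\dagger\psi_n-\sum_{m,n<L}u_{mn}\psi_n\psi_m^\dagger+B_u+B_{\bar u}^\dagger\,,
\qquad B_u=\sum_{m<L\le n}u_{mn}\psi_m^\dagger\psi_n\,.
\]
Only the last term acts nontrivially on $\Psi$, so $\E|\delta|^2=v$. The first two terms preserve $\nu$. On the sector $\nu=r$, each is a sum of $r$ operators of norm at most one, acting on the particles and on the holes respectively. Each therefore sends a state $\Phi$ to a vector of norm at most $\|\nu\Phi\|$. The third term lowers $\nu$ by one, and by Cauchy--Schwarz
\[
\|B_u\Phi\|\le\sum_{n\ge L}\Big(\sum_{m<L}|u_{mn}|^2\Big)^{1/2}\|\psi_n\Phi\|\le\sqrt v\,\|\nu^{1/2}\Phi\|\,.
\]
The same holds for $B_{\bar u}$. Taking adjoints, both $B_u$ and $B^\dagger_{\bar u}$ have norm at most $\sqrt{qt}$ on states with $\nu\le q-1$.

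The state $\delta^{q-1}\Psi$ has $\nu\le q-1$. Put $N_q=\|\delta^q\Psi\|=\|\delta\|_{2q}^q$. Applying these bounds, and \eqref{eq:pauli} with $g=\delta^{q-1}$, we get
\[
N_q\le2(q-1)t\,N_{q-2}+2\sqrt{qt}\,N_{q-1}\,,
\]
where $N_0=1$ and the first term is absent for $q=1$. Since $\frac14+\frac1{\sqrt2}<1$, induction gives $N_q\le(8qt)^{q/2}$.
\end{proof}

\subsection{The plateau}

The plateau begins when $u$ has shifted the Fermi sea off itself in momentum. The passage from there to Gaussian moments is the usual one for determinantal processes \cite{Sosh}.

\begin{lemma}\label{lem:plateau}
For fixed $j$ and $L\to\infty$, we have $\CR_{2j}/L^j\to j!$ uniformly in $t\ge2L$.
\end{lemma}

\begin{proof}
Let $\chi$ project onto momenta $|p|\le L$, where $p=-i\partial_x$. Since $u$ shifts momentum by $t\ge2L$, we have $\chi u\chi=0$, and so $\|PuP\|_\HS\le2\|(1-\chi)P\|_\HS$. In each state $\phi_n$ the momentum is distributed as $Lx/2$. Thus $\|(1-\chi)P\|_\HS^2$ is the expected number of eigenvalues outside $[-2,2]$, which is $o(L)$ by the semicircle law.

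Take $f=(zu+w\bar u)/\sqrt L$ with complex $|z|,|w|\le1$. Expanding $\Tr\log(Pe^fP)$ in \eqref{eq:det},
\[
\log\E\,e^{(zZ+w\bar Z)/\sqrt L}=\Tr\,Pf+\tfrac12\Tr\,Pf^2-\tfrac12\Tr\,(PfP)^2+O(L^{-1/2})=zw+o(1)\,.
\]
Here we used $|\mu(t)|,|\mu(2t)|\le1$ and $\|PfP\|_\HS=o(1)$. The error is uniform in $z,w,t$. By Cauchy's formula, the coefficient $\CR_{2j}/(j!^2L^j)$ of $z^jw^j$ in the expectation tends to $1/j!$.
\end{proof}

\section{Frame potentials and permutations}\label{sec:fp}

\subsection{Parseval's identity for permutations}

We identify $\pi\in S_n$ with the operator permuting the factors of $(\C^L)^{\otimes n}$, and write $\#\pi$ for its number of cycles. By Schur--Weyl duality, these operators span the commutant of $\{W^{\otimes n}:W\in U(L)\}$. The next lemma is a form of \cite[Lemma~1]{Harrow}. We prove it with the factorization of Jucys \cite{Jucys}.

\begin{lemma}\label{lem:parseval}
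For $n\le L$ the permutations are linearly independent, and every $X$ in their span satisfies
\[
\frac{\sum_\pi|\Tr\,\pi X|^2}{L(L+1)\cdots(L+n-1)}\le\|X\|_\HS^2\le\frac{\sum_\pi|\Tr\,\pi X|^2}{L(L-1)\cdots(L-n+1)}\,.
\]
\end{lemma}

\begin{proof}
Write $X=\sum x_\pi\pi$ and let $G_{\pi\sigma}=L^{\#(\pi^{-1}\sigma)}$ be the Gram matrix. Then $\|X\|_\HS^2=x^\dagger Gx$, and the numerators equal $x^\dagger G^2x$. The matrix $G$ represents multiplication in the group algebra by
\begin{equation}\label{eq:jucys}
\sum_\pi L^{\#\pi}\,\pi=\prod_{m=1}^n\Big(L+\sum_{i<m}(i\;m)\Big)\,.
\end{equation}
This identity says that each new point $m$ either starts a cycle or is inserted into an old one. The $m$-th factor has singular values in $[L-m+1,L+m-1]$. The eigenvalues of $G$ therefore lie between the two denominators.
\end{proof}

\subsection{Frame potentials for invariant ensembles}

Call an ensemble \emph{invariant} if $WUW^\dagger$ has the law of $U$ for every unitary $W$. We define $\CR_{2j}$ and $\CS_k$ as before, with $Z=\Tr\,U$.

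\begin{proposition}\label{prop:fixed}
For an invariant ensemble with $L\ge2k$,
\[
\CF^{(k)}=\big(1+O_k(\eta^2)\big)\,\CS_k\,,\qquad\text{where}\quad\eta=L^{-1/2}+\|\Tr\,U^2\|_{2k}/L\,.
\]
If $\CR_2\ge L$, then also $\CF^{(k)}=\big(1+O_k(L^{-1}+L^2/\CR_2^2)\big)\CR_{2k}^2/L^{2k}$.
\end{proposition}

\begin{proof}
The operator $M=\E\,[U^{\otimes k}\otimes(U^\dagger)^{\otimes k}]$ commutes with every $W^{\otimes2k}$, and $\CF^{(k)}=\|M\|_\HS^2$. Give the first $k$ slots charge $+1$ and the others charge $-1$. If a cycle $\gamma$ has length $|\gamma|$ and total charge $q(\gamma)$, Lemma~\ref{lem:parseval} says
\begin{equation}\label{eq:key}
\CF^{(k)}=\big(1+O_k(1/L)\big)\sum_{\pi\in S_{2k}}|\E w_\pi|^2\,,\qquad
w_\pi=\prod_{\gamma\in\pi}\frac{\Tr\,U^{q(\gamma)}}{L^{|\gamma|/2}}\,.
\end{equation}
The factors of $w_\pi$ have the following absolute values:
\begin{center}
\begin{tabular}{c|c|c|c}
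fixed point & neutral 2-cycle & charged 2-cycle & longer cycle\\ \hline
$|Z|/\sqrt L$ & $1$ & $|\Tr\,U^2|/L\le1$ & at most $L^{-1/2}$
\end{tabular}
\end{center}
The permutations built from the first two kinds of cycle are the partial matchings between positive and negative slots. There are $\binom k\ell^2\ell!$ of them with $\ell$ pairs, and each has $\E w_\pi=\CR_{2(k-\ell)}/L^{k-\ell}$. They contribute exactly $\CS_k$ to the sum.

Put $\theta=\|Z\|_{2k}/\sqrt L$, so that the identity contributes $\theta^{4k}=\CR_{2k}^2/L^{2k}$. Any other $\pi$ has $f\le2k-2$ fixed points. H\"older's inequality gives $|\E w_\pi|\le\theta^f$, and $|\E w_\pi|\le\eta\,\theta^f$ if $\pi$ is not a partial matching. The first claim follows from $\theta^{2f}\le1+\theta^{4k}\le\CS_k$. For the second, $\theta^2\ge\CR_2/L\ge1$ implies $\theta^{2f}\le\theta^{4k}L^2/\CR_2^2$.
\end{proof}

\subsection{Time scales for the GUE}

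\begin{proof}[Proof of Theorem~\ref{thm}(a)--(c)]
The ensemble $e^{-iHt}$ is invariant, so (b) is part of Proposition~\ref{prop:fixed}. We have $\|Z(2t)\|_{2k}=O_k(Lt^{-3/2}+\sqrt L)$, by Lemmas~\ref{lem:slope} and~\ref{lem:ramp} for $1\le t\le L$ and by Lemma~\ref{lem:plateau} for $t\ge L$. Hence $\eta^2=O_k(L^{-1}+t^{-3})$, which is (a). For $t\ge2L$, Lemma~\ref{lem:plateau} gives
\[
\CS_k\to\sum_{\ell=0}^k\binom k\ell^2\ell!\,(k-\ell)!^2=\sum_{\ell=0}^k\frac{k!^2}{\ell!}\,,
\]
and (c) follows.
\end{proof}

The dip at fixed $k$ is now also immediate. At $t=\sqrt L$, Lemmas~\ref{lem:slope} and~\ref{lem:ramp} give $\CR_{2j}=O_j(L^{j/2})$, so (a) yields $\CF^{(k)}=k!+O_k(1/L)$.

\section{Frame potentials at large $k$}\label{sec:large}

The two bounds in Lemma~\ref{lem:parseval} drift apart once $n$ exceeds $\sqrt L$. To reach $k$ of order $L$, we split off the matched pairs exactly and apply the lemma only to the remaining slots.

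\subsection{Removing matched pairs}

Let $U$ act as $U^{\otimes k}\otimes\bar U^{\otimes k}$ on $V_k=(\C^L)^{\otimes2k}$. Transposing the negative slots preserves Hilbert--Schmidt inner products, and turns permutations into wiring diagrams which span the commutant of this action. In the same way, diagrams span the intertwiners $V_i\to V_j$. A diagram either just permutes the positive slots and the negative slots, or it contracts a pair of opposite slots or inserts the identity tensor on such a pair. When $i=j$, contractions and insertions are equal in number.

Let $T_j\subset V_j$ consist of the tensors killed by every contraction. For a partial matching $m$ with $|m|$ pairs, let $\iota_m:T_{k-|m|}\to V_k$ insert identity tensors along $m$. The following decomposition and the trace formula \eqref{eq:y} are classical \cite{Stem,Koike}. We include short proofs.

\begin{lemma}\label{lem:split}
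For $L\ge2k$, the maps $\iota_m$ give an isomorphism of representations $\bigoplus_mT_{k-|m|}\cong V_k$.
\end{lemma}

\begin{proof}
Insertions are adjoint to contractions, so their images span $T_k^\perp$. By induction on $k$, the map is onto. Diagrams with a contraction kill $T_i$, and diagrams with an insertion map into $T_j^\perp$. So there are no nonzero intertwiners $T_i\to T_j$ for $i\ne j$, and at most $j!^2$ independent ones for $i=j$. The commutant of the direct sum thus has dimension at most
\[
\sum_j\Big[\binom kj^2(k-j)!\,j!\Big]^2=k!^2\sum_j\binom kj^2=(2k)!\,.
\]
The direct sum is isomorphic to $V_k$ plus the kernel of the map. The commutant of $V_k$ alone has dimension $(2k)!$ by Lemma~\ref{lem:parseval}, so the kernel is zero.
\end{proof}

The frame potential is the expected character of $V_k$ at $U^\dagger U'$. For $L\ge2k$ we conclude that
\begin{equation}\label{eq:exact}
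\CF^{(k)}=\sum_{j=0}^k\binom kj^2(k-j)!\;Q_j\,,\qquad Q_j=\big\|\,\E\,U|_{T_j}\big\|_\HS^2\ge0\,.
\end{equation}
Here $Q_0=1$. The space $T_1$ is the adjoint representation, so for an invariant ensemble Schur's lemma gives $Q_1=(\CR_2-1)^2/(L^2-1)$.

For $\sigma,\tau\in S_j$ with $2j\le L$, let $y_{\sigma,\tau}$ be the trace of $(\sigma,\tau)U$ on $T_j$. Its trace on $V_j$ is $p_\sigma\bar p_\tau$, where $p_\sigma=\prod_{\gamma\in\sigma}\Tr\,U^{|\gamma|}$. This operator permutes the summands of Lemma~\ref{lem:split}, so only fixed matchings contribute to the trace. A fixed matching is a disjoint union of \emph{links}, each of which maps a cycle of $\sigma$ bijectively onto a cycle of $\tau$ in cyclic order. Writing $\sigma\setminus m$ for $\sigma$ with its linked cycles deleted, we get $p_\sigma\bar p_\tau=\sum_m y_{\sigma\setminus m,\tau\setminus m}$. Inclusion--exclusion over the $r(m)$ links of $m$ inverts this:
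\begin{equation}\label{eq:y}
y_{\sigma,\tau}=\sum_{m\ \mathrm{fixed}}(-1)^{r(m)}\,p_{\sigma\setminus m}\,\bar p_{\tau\setminus m}\,.
\end{equation}

\subsection{The dip}

\begin{proof}[Proof of Theorem~\ref{thm}(d)]
The upper bound on $\CR_2$ follows from Lemmas~\ref{lem:slope} and~\ref{lem:ramp}. The lower bound is proved in App.~\ref{app:lower}. Put $b=48\rho$ and note that $\rho\ge\sqrt L$. For all $n,j\ge1$,
\begin{equation}\label{eq:hyp}
\|\Tr\,U^n\|_{2j}^2\le j\,b^n\,.
\end{equation}
Indeed, for $n\le3$ the same two lemmas bound the left side by $(4Lt^{-3/2}+\sqrt{24jt})^2\le jb$. For $n\ge4$ it is at most $L^2\le b^n$.

Let $1\le j\le L/2$. By \eqref{eq:hyp} and H\"older's inequality, a term of \eqref{eq:y} with $r$ links has expected absolute value at most $j^{(\#\sigma+\#\tau)/2-r}\,b^j$. There are at most $\binom{\#\sigma}rj^r$ such terms, since a link from a given cycle is determined by the image of one point. Hence
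\[
|\E y_{\sigma,\tau}|^2\le(2b)^{2j}\,j^{\#\sigma+\#\tau}\,.
\]
Extend $\E\,U|_{T_j}$ by zero on $T_j^\perp$ and apply Lemma~\ref{lem:parseval} to its partial transpose. Diagrams with a contraction contribute nothing, so
\[
Q_j\le\frac{\sum_{\sigma,\tau}|\E y_{\sigma,\tau}|^2}{L(L-1)\cdots(L-2j+1)}
\le\Big(\frac{2eb}L\Big)^{2j}\Big(\sum_{\sigma\in S_j}j^{\#\sigma}\Big)^2\le j!^2\Big(\frac{8eb}L\Big)^{2j}\,.
\]
We used $n!\binom Ln\ge(L/e)^n$, and $\sum_\sigma j^{\#\sigma}=j(j+1)\cdots(2j-1)\le4^jj!$ from \eqref{eq:jucys}.

Let $x=k(8eb/L)^2$. With $c=\frac12(384e)^{-2}$, the assumption $k\le cL^2/\rho^2$ ensures $x\le\frac12$ and $2k\le L$. Since $\binom kj^2(k-j)!\,j!^2\le k!\,k^j$, the $j$-th term of \eqref{eq:exact} is at most $k!\,x^j$. The terms with $j=0,1$ sum to $k!\,(1+kQ_1)$, and the others sum to at most $2k!\,x^2$. This is the claimed inequality. At $t=\sqrt L$ we have $\rho=2\sqrt L$ and $Q_1=\Theta(1/L)$, which gives the last assertion.
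\end{proof}

\section{Discussion}

The three regimes come from the single sum \eqref{eq:key}, in which a fixed point has weight $|Z|/\sqrt L$ and a matched pair has weight one. At early times fixed points dominate, and only the identity matters. At the dip they are suppressed, which leaves the $k!$ perfect matchings. On the plateau the two weights are comparable, and every partial matching contributes.

The range $k\ll L$ proposed in \cite{CHLY} is sharp. By \eqref{eq:exact}, $\CF^{(k)}/k!\ge1+kQ_1$ for all $k\le L/2$. Among such $k$, the ratio at $t=\sqrt L$ therefore tends to one if and only if $k=o(L)$.

Our statements concern frame potentials at infinite temperature, and we make no claim about diamond-norm distances. The treatments of correlation functions, finite temperature, circuit complexity and $k$-invariance in \cite{CHLY} are separate from Theorem~\ref{thm}, and we have not revisited them.

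\appendix

\section{A lower bound on the ramp}\label{app:lower}

We show that $\CR_2\ge t/3$ for $1\le t\le L$. This is used only to see that the correction at the dip is no smaller than order $k/L$. Let $s_r=\sum_{m<L\le n}(n-m)^r|u_{mn}|^2$, so that $\CR_2\ge v=s_0$ with $v$ as in \eqref{eq:v}. For odd $r$ we may include the terms with $n<L$, which cancel in pairs. With $\epsilon=t^2/L$, this gives
\[
s_r=\sum_{m<L}\big\langle\phi_m,(u^\dagger hu-m)^r\phi_m\big\rangle\,,\qquad u^\dagger hu=h+\epsilon+i\sqrt\epsilon\,(a-a^\dagger)\,.
\]
The summand is $\epsilon$ for $r=1$, and $\epsilon+3(2m+1)\epsilon^2+\epsilon^3$ for $r=3$. Thus $s_1=t^2$ and $s_3=t^2+3t^4+t^6/L^2\le5t^4$. H\"older's inequality $s_1^3\le s_0^2s_3$ yields $s_0\ge t/\sqrt5$.

\section{Exact expressions at finite $L$}

The decomposition \eqref{eq:exact} also replaces the exact Weingarten expansions of \cite{CHLY}. Consider an invariant ensemble with $L\ge2j$. On $T_j$, the average $\E\,U|_{T_j}$ is a combination of elements of $S_j\times S_j$ and commutes with all of them. It is therefore a scalar on each isotypic component. All components occur, since a basis tensor with $2j$ distinct indices lies in $T_j$ and generates the regular representation. If $\chi^\alpha$ are the irreducible characters of $S_j$, with degrees $d_\alpha$, then
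\[
Q_j=\sum_{\alpha,\beta}d_\alpha d_\beta\,\frac{|\E\chi_{\alpha\beta}(U)|^2}{\chi_{\alpha\beta}(I)}\,,\qquad
\chi_{\alpha\beta}=\frac1{j!^2}\sum_{\sigma,\tau}\chi^\alpha(\sigma)\chi^\beta(\tau)\,y_{\sigma,\tau}\,,
\]
with $y_{\sigma,\tau}$ given by \eqref{eq:y}. For $L\ge2k$, the first three frame potentials are
\[
\CF^{(1)}=1+Q_1\,,\qquad\CF^{(2)}=2+4Q_1+Q_2\,,\qquad\CF^{(3)}=6+18Q_1+9Q_2+Q_3\,,
\]
where $Q_3$ is a sum of nine squares. For the GUE, put $\CR_{4,2}=\E|Z(2t)|^2$ and $\CR_{4,1}=\E[Z(2t)\bar Z(t)^2]$. The latter is real by the symmetry $H\to-H$. Then
\[
Q_2=\sum_\pm\frac{(\CR_4-4\CR_2\pm2\CR_{4,1}+\CR_{4,2})^2}{4L^2(L\mp1)(L\pm3)}
+\frac{(\CR_4-4\CR_2-\CR_{4,2}+4)^2}{2(L^2-1)(L^2-4)}\,.
\]
Expanding the squares recovers the expression for $\CF^{(2)}$ in App.~C.2 of \cite{CHLY}.

\begin{thebibliography}{99}

\bibitem{GAE} D.~Gross, K.~Audenaert and J.~Eisert, ``Evenly distributed unitaries: on the structure of unitary designs,'' J.\ Math.\ Phys.\ {\bf 48} (2007) 052104.

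\bibitem{RY} D.~A.~Roberts and B.~Yoshida, ``Chaos and complexity by design,'' JHEP {\bf 04} (2017) 121.

\bibitem{CHLY} J.~Cotler, N.~Hunter-Jones, J.~Liu and B.~Yoshida, ``Chaos, complexity, and random matrices,'' JHEP {\bf 11} (2017) 048, arXiv:1706.05400.

\bibitem{CH} J.~Cotler and N.~Hunter-Jones, ``Spectral decoupling in many-body quantum chaos,'' arXiv:1911.02026.

\bibitem{LOH} L.~Leone, S.~F.~E.~Oliviero and A.~Hamma, ``Isospectral twirling and quantum chaos,'' arXiv:2011.06011.

\bibitem{Gol} P.~Golmohammadi, ``Pseudorandom dynamics in the SYK model and cryptographic censorship in JT gravity,'' arXiv:2605.25178.

\bibitem{CDXBH} C.-F.~Chen, J.~Docter, M.~Xu, A.~Bouland and P.~Hayden, ``Efficient unitary $T$-designs from random sums,'' arXiv:2402.09335.

\bibitem{Harrow} A.~W.~Harrow, ``Approximate orthogonality of permutation operators, with application to quantum information,'' arXiv:2309.00715.

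\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, ``Random matrices with complex Gaussian entries,'' Expo.\ Math.\ {\bf 21} (2003) 293.

\bibitem{BPS} N.~Benedikter, M.~Porta and B.~Schlein, ``Mean-field evolution of fermionic systems,'' Commun.\ Math.\ Phys.\ {\bf 331} (2014) 1087.

\bibitem{Sosh} A.~Soshnikov, ``Gaussian limit for determinantal random point fields,'' Ann.\ Probab.\ {\bf 30} (2002) 171.

\bibitem{Jucys} A.-A.~A.~Jucys, ``Symmetric polynomials and the center of the symmetric group ring,'' Rep.\ Math.\ Phys.\ {\bf 5} (1974) 107.

\bibitem{Stem} J.~R.~Stembridge, ``Rational tableaux and the tensor algebra of $gl_n$,'' J.\ Combin.\ Theory A {\bf 46} (1987) 79.

\bibitem{Koike} K.~Koike, ``On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters,'' Adv.\ Math.\ {\bf 74} (1989) 57.

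\end{thebibliography}

\end{document}
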